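# When Multiplicative Noise with Memory Prevents Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar linear system with growth factor $a$ is observed only through the product of its state with a random gain. Ding, Peres, Ranade and Zhai proved that for i.i.d. gains with a sufficiently regular density, no controller stabilizes the system once $a$ is large. We determine exactly when this conclusion holds for stationary ergodic gains with a finite logarithmic moment. If their differential entropy rate is finite, then above an explicit growth factor the state diverges almost surely under every controller. If it is $-\infty$, then for every $a$ some controller drives the state to zero almost surely.

For stationary ergodic Gaussian gains with unit second moment and one-step prediction error variance $\epsilon^2>0$, we locate the transition from almost sure stabilization to almost sure divergence within a factor $1+O(\epsilon^c)$, uniformly over the mean and the spectrum. For centered gains the transition is asymptotic to $1/\epsilon$ as $\epsilon\to0$.

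## 1. Introduction

This paper concerns the system

$$X_{n+1}=aX_n-U_n,\qquad Y_n=Z_nX_n. \tag{1.1}$$

Here $a>0$, and $X_0$ has a density and is independent of the noise $(Z_n)$. The controller knows the law of the noise and chooses $U_n$ after seeing $Y_0,\dots,Y_n$.

The main theorem of Ding, Peres, Ranade and Zhai [3, Thm. 5.1] treats Gaussian $X_0$ and i.i.d. noise with a bounded density $e^{-\phi}$, under a tail bound and growth and doubling conditions on $\phi'$. It gives a finite $a$ for which every controller has $\mathbb P(|X_n|<M)\to0$ for all $M$. We replace independence and regularity by a condition that is both necessary and sufficient among stationary ergodic noises with a logarithmic moment.

Let $a_-$ be the supremum of the growth factors for which some controller achieves $X_n\to0$ almost surely. Let $a_+$ be the infimum of those for which every controller has $|X_n|\to\infty$ almost surely.

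**Theorem 1.1.** *Let $(Z_n)$ be stationary and ergodic, with $\beta=\mathbb E\big|\log|Z_0|\big|<\infty$ and differential entropy rate $h\in[-\infty,\infty)$. Put*

$$\chi=\mathbb E\log|Z_0|-h,\qquad \chi_0=\chi+\log\big(40e(1+\beta)\big).$$

*Then*

$$\frac{\chi}{6}-2(1+\beta)\le\log a_-\le\log a_+\le\chi_0+\log\chi_0+3 .$$

*In particular, $a_+<\infty$ if $h>-\infty$, and $a_-=\infty$ if $h=-\infty$.*

The hypotheses of [3] imply $\beta<\infty$ and $h>-\infty$. Thus Thm. 1.1 contains their theorem, and strengthens its conclusion to almost sure divergence.

For Gaussian noise we obtain bounds that match asymptotically. Write $\epsilon^2=\lim_n\operatorname{Var}(Z_n\mid Z_0,\dots,Z_{n-1})$, and let $N$ denote a standard normal variable.

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that the following holds for every stationary ergodic Gaussian process with $\mathbb EZ_0^2=1$. If $\epsilon=0$, then $a_-=\infty$. If $\epsilon>0$, then*

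$$e^{-C\epsilon^c}a_G\le a_-\le a_+\le e^{C\epsilon^c}a_G,\qquad a_G=\frac{\exp(\mathbb E\log|Z_0|-\mathbb E\log|N|)}{\epsilon}.$$

No mixing rate or smoothness of the spectrum is assumed. Since $\epsilon\le1$, both thresholds are always within an absolute factor of $a_G$. The formula is explicit because of Szegő's theorem [10, §2.3]:

$$\log\epsilon^2=\frac1{2\pi}\int_{-\pi}^{\pi}\log f(t)\,dt,$$

where $f(t)\,dt/2\pi$ is the absolutely continuous part of the spectral measure.

For example, centered noise with covariances $\varrho^{|k|}$ has $a_\pm\sim(1-\varrho^2)^{-1/2}$ as $\varrho\to1$. For the i.i.d. $\mathcal N(1,\sigma^2)$ noise considered in [3], we get $\sigma a_\pm\to e^{-\mathbb E\log|N|}=1.887\ldots$ as $\sigma\to0$.

### 1.1. Why memory matters

Channel gains and clock errors usually drift, so their past carries information about their next value. The controller never sees that past directly. It can, however, reconstruct old gains as it learns the state, and better predictions then help it learn the state faster.

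Even very weak correlations can remove the obstruction found in [3]. Take a Gaussian process with $\mathcal N(1,\sigma^2)$ marginals whose spectral density vanishes on $[-\eta,\eta]$ and is constant elsewhere. All its correlations are at most $\eta/(\pi-\eta)$ in absolute value, and all its finite-dimensional laws have smooth densities. Yet $\epsilon=0$, so every growth factor can be stabilized.

### 1.2. Outline of the proofs

We view (1.1) as a search for $X_0$. Our basic scheme queries a random point, updates a belief about $X_0$, and tests a sample from that belief. A change of variables produces a supermartingale for each fixed noise sequence. This converts good prediction of the noise into fast convergence, with no use of independence.

For Gaussian noise, a faster scheme divides each observation by the predicted gain. It works only while past gains are known accurately, and the basic scheme restores this situation after each failure.

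The general converse compares the observations with a test density that charges the controller for each move to a smaller scale. The Gaussian converse reveals a dyadic interval containing $X_0$, a device taken from [3]. We keep the interval much wider than the resolution of the next observation, which preserves the sharp constant.

### 1.3. Earlier work

The closest result is [3], which also gives linear and non-linear schemes and points out a large gap between them and its converse. Later work on i.i.d. noise studies learned controllers [11], maximum a posteriori control [13], and unknown noise parameters [14]. Ranade and Sahai [9] compute thresholds when the noise multiplies the control. Li et al. [8] give directed-information conditions for general memoryless sensors.

Our results parallel the theory of non-coherent communication. The quantity $\chi$ is, up to a constant, the real-valued analogue of the fading number of Lapidoth and Moser [7]. Lapidoth [6] showed that the distinction between $\epsilon>0$ and $\epsilon=0$ is central to the high-SNR capacity of Gaussian fading.

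Test densities for the channel output are also used in [7]. Search by posterior updating goes back to Horstein [4], and posterior sampling to Thompson [12]. Our averaging over a random query resembles Kaufman's argument for projections [5].

## 2. Problem formulation

Throughout, $(Z_n)$ is stationary and ergodic, and is extended to $n\in\mathbb Z$. We write $\zeta_n=\big|\log|Z_n|\big|$ and assume $\beta=\mathbb E\zeta_0<\infty$. The letters $c,C$ denote positive absolute constants whose values may change. In almost sure statements, $o(n)$ may depend on the realization.

A controller may use an independent random seed. By Fubini's theorem, this changes neither $a_-$ nor $a_+$.

Put $\theta=X_0$ and $S_n=\sum_{k<n}a^{-k-1}U_k$. From now on, $Y_n$ denotes the observation divided by $a^n$. Then

$$D_n:=\theta-S_n=a^{-n}X_n,\qquad Y_n=Z_nD_n .$$

So a controller is a rule for choosing *queries* $S_n$ from $Y_0,\dots,Y_{n-1}$, with $S_0=0$, and our task is to bound the exponential decay rate of $D_n$. In particular, $1\le a_-\le a_+$. We write

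$$z_j(x)=\frac{Y_j}{x-S_j}$$

for the value that $Z_j$ must have taken if $\theta=x$. Note that

$$|x-\theta|\le\tfrac12|D_j|\quad\Longrightarrow\quad\left|\frac{z_j(x)}{Z_j}-1\right|\le\frac{2|x-\theta|}{|D_j|},\quad |z_j(x)|\ge\tfrac12|Z_j|. \tag{2.1}$$

On $\mathbb R\setminus\{0\}$, let $\lambda(dz)=dz/|z|$, and let $\nu$ be the probability measure $\frac14e^{-|\log|z||}\lambda(dz)$. If $P_n$ is the law of $(Z_0,\dots,Z_{n-1})$, then

$$\chi=\lim_n\frac1n\mathrm{KL}(P_n\,\|\,\nu^n)-\beta-\log4 . \tag{2.2}$$

The limit exists by superadditivity. Formula (2.2) includes the convention that a law without a density has entropy $-\infty$.

If $\chi<\infty$, then $P_n$ has a density $g_n$ with respect to $\lambda^n$. The Shannon–McMillan–Breiman theorem for densities [1, 2] says that $n^{-1}\log(dP_n/d\nu^n)$ converges almost surely to the relative entropy rate. Hence

$$n^{-1}\log g_n(Z_0,\dots,Z_{n-1})\to\chi\quad\text{a.s.} \tag{2.3}$$

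**Lemma 2.1.** *Suppose that $\chi<\infty$, the controller is deterministic, and $\theta$ has density $f_0$. Then almost surely no query equals $\theta$, and $(\theta,Y_0,\dots,Y_{n-1})$ has density $f_0(x)g_n(z_0(x),\dots,z_{n-1}(x))$ with respect to $dx\,\lambda^n(dy)$.*

*Proof.* Use induction. The formula for $n$ implies $D_n\ne0$ almost surely. Given $\theta$ and the earlier observations, $Y_n$ is then a fixed nonzero multiple of $Z_n$, and $\lambda$ is invariant under multiplication. ∎

For Gaussian noise with $\mathbb EZ_0^2=1$ and $\epsilon>0$, write

$$\mathbb E[Z_n\mid Z_{n-p},\dots,Z_{n-1}]=\bar c_p-\sum_{j=1}^pc_{p,j}Z_{n-j}.$$

Let $\epsilon_p^2$ be the error variance of this predictor, so that $\epsilon_p\downarrow\epsilon$. Set $\ell=\log(1/\epsilon)$ and $L=2+2\ell$. Let $\varphi$ be the standard normal density.

**Lemma 2.2.** *For such noise:*

(a) *$\mathbb P(|Z_0|\le t)\le2t$ for $t>0$. Consequently $\mathbb P(\zeta_0>s)\le3e^{-s}$ and $\beta\le3$.*

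(b) *$|c_{p,j}|\le L^j$ for all $1\le j\le p$.*

*Proof.* (a) It suffices to bound the density by $1$ on $[-\frac12,\frac12]$. This is clear if the standard deviation is at least $\frac12$. Otherwise the mean is at distance more than $\frac13$ from this interval, and the density there is at most $\sup_{s>0}s^{-1}\varphi(1/(3s))=3\varphi(1)<1$. Markov's inequality handles large values of $|Z_0|$.

(b) We use two classical facts [10, §1.7]. The polynomial $\Psi(w)=1+\sum_jc_{p,j}w^j$ has no zeros in the closed unit disc, and $f_p(t)=\epsilon_p^2|\Psi(e^{it})|^{-2}$ has average $\operatorname{Var}Z_0\le1$.

It follows that $\log f_p$ has average $\log\epsilon_p^2\ge-2\ell$. Since $2\log^+x\le x$, the average of $|\log f_p|$ is at most $L-1$. The nonconstant Taylor coefficients of $\log\Psi$ are Fourier coefficients of $-\log f_p$, so they are bounded by $L-1$. The exponential series is dominated coefficientwise by the geometric series. Thus $\Psi$ is dominated coefficientwise by

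$$\Big(1-\frac{(L-1)w}{1-w}\Big)^{-1}=\frac{1-w}{1-Lw}. \qquad ∎$$

## 3. A scheme for general noise

This section proves the lower bound in Thm. 1.1. The building block is a *round* of three queries.

Since $\beta<\infty$, we have $\zeta_k/k\to0$ almost surely. We can therefore fix a deterministic sequence $0\le\kappa_k=o(k)$ such that, almost surely, $\kappa_k\ge\zeta_k+1$ for all large $k$.

A round occupies times $k-1,k,k+1$. It starts with a *base* $b\in\mathbb R$ and a *belief* $\mu$, which is a probability measure with a density. It also uses a bounded positive function $q_k(z\mid x)$, determined by the history through time $k-1$, with $\int q_k(z\mid x)\lambda(dz)\le1$ for $\mu$-almost every $x$.

1. Query $S_{k-1}=b$, and put $r=|Y_{k-1}|$.
2. Query a uniform random point $S_k\in[b,b+r]$. Set
$$\Pi=\int q_k(z_k(x)\mid x)\,\mu(dx),\qquad \mu'(dx)=\Pi^{-1}q_k(z_k(x)\mid x)\,\mu(dx).$$
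3. Draw $\xi$ from $\mu'$. Query $S_{k+1}=\xi$ if $|\xi-b|\le e^{\kappa_{k-1}}r$, and $S_{k+1}=b$ otherwise.

The new belief is $\mu'$. The new base $b'$ is whichever of the three queries gave the smallest $|Y_j|$. Assume $b\ne\theta$, and define

$$\Delta=|\theta-b|,\quad\Delta'=|\theta-b'|,\quad\Xi=\zeta_{k-1}+\zeta_k+\zeta_{k+1},\quad R=\frac{\Pi\,r\,|\theta-\xi|}{|\theta-S_k|\,|\xi-S_k|}.$$

Almost surely, $b'\ne\theta$ and $0<R<\infty$.

**Lemma 3.1.** *A round has the following properties.*

(a) *Given $\theta$, the whole noise sequence, and the controller's earlier random choices, the expectation of $R$ is at most $1$.*

(b) *For each of its three times $j$, we have $e^{-\Xi}\Delta'\le|D_j|\le(1+e^{\kappa_{k-1}+\zeta_{k-1}})\Delta$.*

(c) *If $\kappa_{k-1}\ge\zeta_{k-1}+1$, then $R\ge\frac16e^{-2\Xi}\,\Pi\,\Delta'/\Delta$.*

*Proof.* (a) The factors $\Pi$ and $r$ cancel against the laws of $\xi$ and $S_k$. The expectation therefore equals

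$$\int\mu(dx)\int_b^{b+r}q_k\Big(Z_k\frac{\theta-s}{x-s}\,\Big|\,x\Big)\frac{|\theta-x|}{|\theta-s|\,|x-s|}\,ds .$$

For $x\ne\theta$, the map $s\mapsto v=Z_k(\theta-s)/(x-s)$ is injective, and

$$\frac{|dv|}{|v|}=\frac{|\theta-x|}{|\theta-s|\,|x-s|}\,ds.$$

So the inner integral is at most $\int q_k(v\mid x)\lambda(dv)\le1$.

(b) The first inequality follows from the choice of $b'$. The second holds because $|S_j-b|\le e^{\kappa_{k-1}}r$ and $r=|Z_{k-1}|\Delta$.

(c) Write $z=|Z_{k-1}|$ and $u=|\theta-\xi|/\Delta$. Then $|\theta-S_k|\le(1+z)\Delta$ and $|\xi-S_k|\le(u+1+z)\Delta$, so

$$R\ge\Pi\,\frac{z\min(u,1)}{(1+z)(2+z)}\ge\frac{\Pi}{6}e^{-\zeta_{k-1}}\min(u,1).$$

If $u<1$, then $|\xi-b|<2\Delta\le e^{\kappa_{k-1}}r$, so $\xi$ is queried. In all cases, (b) now gives $\min(u,1)\ge e^{-\Xi}\Delta'/\Delta$. ∎

Next we choose a predictor that tolerates small errors in its arguments.

**Lemma 3.2.** *For each real $d<\chi$, there are $p\ge0$, $\tau\in(0,\frac12)$, and a bounded positive function $q(z\mid z_1,\dots,z_p)$, a probability density in $z$ with respect to $\lambda$, such that*

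$$\underline q_k:=\inf_{t_0,\dots,t_p\in[1-\tau,1+\tau]}q(t_0Z_k\mid t_pZ_{k-p},\dots,t_1Z_{k-1})$$

*satisfies $\mathbb E\log\underline q_k>d$.*

*Proof.* By (2.2), some $n$ has $\mathrm{KL}(P_n\|\nu^n)>n(d+\beta+\log4)$. Relative entropy is the limit of its values on refining finite partitions that generate the Borel sets. The inequality therefore survives a quantization $z\mapsto[z]$ into finitely many nondegenerate intervals, whose endpoints we choose not to be atoms of $Z_0$. For $p<n$, put

$$\psi_p(z\mid z_1,\dots,z_p)=\frac{\mathbb P\big([Z_p]=[z]\ \big|\ [Z_0]=[z_1],\dots,[Z_{p-1}]=[z_p]\big)}{\nu([z])},$$

with $\psi_p=1$ if the conditioning event is null. By the chain rule, some $p<n$ satisfies

$$\mathbb E\log\psi_p(Z_p\mid Z_0,\dots,Z_{p-1})>d+\beta+\log4.$$

Take $q=\frac14e^{-|\log|z||}(\eta+(1-\eta)\psi_p)$. For small $\eta>0$, we have $\mathbb E\log q(Z_p\mid Z_0,\dots,Z_{p-1})>d$. Almost surely, $q$ is continuous at this random argument. Also, $|\log\underline q_p+\zeta_p|$ is bounded uniformly in $\tau<\frac12$. Let $\tau\to0$ and apply dominated convergence. ∎

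*Proof of the lower bound in Thm. 1.1.* Fix $d<\chi$ and $\alpha\in(0,1)$, and take $p,\tau,q$ from Lemma 3.2. Query $0$ for the first $p$ steps. Then run successive rounds, starting from base $0$ and the standard Cauchy belief $\mu_0$, with

$$q_k(z\mid x)=q(z\mid z_{k-p}(x),\dots,z_{k-1}(x)).$$

Before each round, independently with probability $\alpha$, insert one extra query at the base.

Let $k_i$ be the middle time of round $i$, let $\Delta_i$ be the distance from the base to $\theta$ after that round, and let $n=k_m+1$. The position within a round, counting the extra query, is an irreducible aperiodic finite Markov chain independent of the noise. Its law is absolutely continuous with respect to that of its stationary version, which is mixing. The product of a mixing system and an ergodic system is ergodic. Hence, almost surely,

$$\frac mn\to\frac1{3+\alpha},\qquad\frac1m\sum_{i\le m}\log\underline q_{k_i}\to\mathbb E\log\underline q_0>d. \tag{3.1}$$

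The normalizing constants telescope:

$$\prod_{i\le m}\Pi_i=\int\prod_{i\le m}q_{k_i}(z_{k_i}(x)\mid x)\,\mu_0(dx). \tag{3.2}$$

Restrict the integral to $|x-\theta|\le\frac\tau2\min_{j\le n}|D_j|$. The Cauchy density is bounded below on this interval, uniformly in $n$. By (2.1),

$$\sum_{i\le m}\log\Pi_i\ge\sum_{i\le m}\log\underline q_{k_i}+\log\min_{j\le n}|D_j|-o(n).$$

Every query up to time $n$ coincides with a query in one of the first $m$ rounds. Repeated use of Lemma 3.1(b) thus gives

$$\log\min_{j\le n}|D_j|\ge\log\Delta_m-\sum_{j\le n}\zeta_j.$$

Part (c) applies to all but finitely many rounds, so

$$\sum_{i\le m}\log R_i\ge\sum_{i\le m}\log\underline q_{k_i}+2\log\Delta_m-3\sum_{j\le n}\zeta_j-m\log6-o(n).$$

By part (a), $\prod_{i\le m}R_i$ is a nonnegative supermartingale, and is therefore almost surely bounded. With (3.1), this gives

$$\limsup_m\frac1n\log\Delta_m\le-\frac{d-\log6}{2(3+\alpha)}+\frac{3\beta}2 .$$

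By part (b), all further queries through the end of round $m+1$ are within $e^{o(n)}\Delta_m$ of $\theta$. The same bound thus holds for $\limsup_jj^{-1}\log|D_j|$. Let $\alpha\downarrow0$ and $d\uparrow\chi$. ∎

## 4. A faster scheme for Gaussian noise

**Theorem 4.1.** *For stationary ergodic Gaussian noise with $\mathbb EZ_0^2=1$ and $0<\epsilon\le\epsilon_*$, where $\epsilon_*>0$ is an absolute constant, we have $\log a_-\ge\log a_G-C\epsilon^c$.*

Set $\gamma=\epsilon^{1/12}$ and $\delta=\epsilon^{1/100}$. We take $\epsilon_*$ small enough for the numerical inequalities below; in particular, $4L\gamma\le\delta^8$. Fix $p$ with $\bar\epsilon:=\epsilon_p\le(1+\delta)\epsilon$, and define

$$\hat z_n(x)=\bar c_p-\sum_{j=1}^{\min(p,n)}c_{p,j}z_{n-j}(x),\qquad W_n=\frac{Z_n-\hat z_n(\theta)}{\bar\epsilon},\qquad\Theta_n=\sum_{j\ge0}2^{-j}(1+Z_{n-j}^2).$$

For $n\ge p$, the sequence $(Z_n,W_n,\Theta_n)$ is stationary and ergodic, $W_n$ is standard normal, and $\mathbb E\Theta_n=4$.

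Call time $n$ a *record* if $\gamma^{-n}|Y_n|\le\gamma^{-j}|Y_j|$ for all $0\le j\le n$. Time $0$ is a record, and the controller can recognize records. It follows two rules.

**Fast step.** At a record $n$, put $x_0=S_n$ and $x_{i+1}=S_n+Y_n/\hat z_n(x_i)$. Query $S_{n+1}=x_{30}$ if this is defined and $|x_{30}-S_n|\le2|Y_n|/\delta$. Otherwise query $S_n$ again.

**Recovery.** If $s$ is a record and $s+1$ is not, run consecutive rounds from time $s+2$. Start with base $S_s$ and the Cauchy belief with center $S_s$ and scale $|Y_s|$, and use

$$q_k(z\mid x)=\frac{\min(|z|,1)}{2\bar\epsilon}\exp\Big(-\frac{|z-\hat z_k(x)|}{\bar\epsilon}\Big).$$

As soon as a record occurs, abandon the current round and take a fast step.

The function $q_k$ meets the requirements of Section 3. By Lemma 2.1, almost surely no query equals $\theta$.

**Lemma 4.2.** *Suppose that $r>0$ and $|Y_j|\ge\gamma^{j-n}r$ for $0\le j\le n$. If $0\le v\le1$ and $|x-\theta|\le vr/(2\Theta_n)$, then $|z_j(x)|\ge|Z_j|/2$ for these $j$, and*

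$$\sum_{j=0}^nL^{n-j}|z_j(x)-Z_j|\le v .$$

*Proof.* We have $|x-\theta|/|D_j|\le v\gamma^{n-j}|Z_j|/(2\Theta_n)\le\frac12$. By (2.1), $|z_j(x)-Z_j|\le v\gamma^{n-j}Z_j^2/\Theta_n$. Sum over $j$, using $L\gamma\le\frac12$. ∎

Call $n$ *good* if $|Z_n|\ge\delta$, $\delta\le|W_n|\le1/\delta$, and $\Theta_n\le1/\delta$. The last condition implies $|Z_n|\le1/\delta$. For $n\ge p$, Lemma 2.2(a) and Markov's inequality show that $n$ fails to be good with probability at most $8\delta$. Put

$$\Gamma_n=\log\frac{(1+\delta)\,\bar\epsilon\,|W_n|\,|Z_{n+1}|}{Z_n^2}.$$

**Lemma 4.3.** *If $n$ is a record and both $n$ and $n+1$ are good, then $\log|Y_{n+1}/Y_n|\le\Gamma_n$, and $n+1$ is a record.*

*Proof.* Let $|x-\theta|\le|D_n|$. Apply Lemma 4.2 at time $n-1$ with $r=|Y_n|/\gamma$, noting that $\Theta_{n-1}\le2\Theta_n\le2/\delta$. Together with Lemma 2.2(b), this gives

$$|\hat z_n(x)-\hat z_n(\theta)|\le\frac{4L\gamma}{\delta^2}\frac{|x-\theta|}{|D_n|}\le\delta^6\frac{|x-\theta|}{|D_n|}.$$

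For $n=0$ the same bound is trivial.

Let $u_i=|x_i-\theta|/|D_n|$ and $\alpha=\bar\epsilon|W_n|/|Z_n|$. Then $u_0=1$ and $\delta^{102}\le\alpha\le2\delta^{98}$. By induction, $u_i\le1$ and

$$u_{i+1}=\frac{|Z_n-\hat z_n(x_i)|}{|\hat z_n(x_i)|}\le\frac{\alpha+\delta^5u_i}{1-2\delta^5}\le(1+\delta^4)\alpha+\delta^4u_i .$$

Hence $u_{30}\le\frac{1+\delta^4}{1-\delta^4}\alpha+\delta^{120}\le(1+\delta)\alpha$. Since $|\hat z_n(x_{29})|\ge\delta/2$, the controller does query $x_{30}$. This proves the first claim. The second follows from $e^{\Gamma_n}\le4\epsilon\delta^{-4}\le\gamma$. ∎

**Lemma 4.4.** *Almost surely, the times that are not records have upper density at most $C\epsilon^c$.*

*Proof.* Call a round *clean* if it contains no record. Put $R^*=R/2$ for a clean round and $R^*=1/2$ otherwise. Then $R^*\le(1+R)/2$, where $R$ is computed as if the round had been completed. By Lemma 3.1(a), the running product of the $R^*$, over all recoveries, is a nonnegative supermartingale. It is thus almost surely bounded.

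Consider a recovery that follows the record $s$ and whose first $m\ge1$ rounds are clean. These rounds end at time $t=s+3m+1$. With $r=\gamma^{3m+1}|Y_s|$, we have $|Y_j|\ge\gamma^{j-t}r$ for all $j\le t$.

Apply Lemma 4.2 with $v=\epsilon$. On the interval $|x-\theta|\le\epsilon r/(2\Theta_t)$, each middle time $k$ of these rounds satisfies

$$\log q_k(z_k(x)\mid x)\ge\ell-\zeta_k-|W_k|-4 .$$

On the same interval, $|x-S_s|/|Y_s|\le1+e^{\zeta_s}$. So the initial belief gives it mass at least $c\,\epsilon\gamma^{3m+1}e^{-2\zeta_s}/\Theta_t$. Finally, the base after round $m$ is some $S_j$ with $s<j\le t$, and hence $\Delta_m/\Delta_0\ge\gamma^{3m+1}e^{-\zeta_s-\zeta_j}$.

Let $F_k=1+\zeta_k+|W_k|+\log\Theta_k$. Combining these three estimates with (3.2) and Lemma 3.1(c) gives

$$\sum_{i=1}^m\log R_i\ge m\ell-\ell-\frac{2(3m+1)\ell}{12}-C_1\sum_{k=s}^tF_k$$

for an absolute constant $C_1$. The finitely many rounds to which part (c) does not apply contribute an almost surely finite error in total, which we absorb into $o(n)$ below.

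Put $F_k^*=C_1F_k\mathbf 1\{C_1F_k>\ell/20\}$, so that $C_1F_k\le\ell/20+F_k^*$. The sum of $\log R^*$ over these $m$ rounds, and a final abandoned round if there is one, is then at least

$$\Big(\frac m4-2\Big)\ell-\sum_{k=s}^tF_k^* .$$

This also holds for $m=0$. The intervals $[s,t]$ of different recoveries are disjoint.

Suppose that by time $n$ there have been $J_n$ recoveries triggered and $m_n$ clean rounds completed. Boundedness of the supermartingale yields

$$m_n\le8J_n+\frac4\ell\sum_{k\le n}F_k^*+o(n).$$

Lemma 4.3 and the ergodic theorem give $J_n\le16\delta n+o(n)$. For $k\ge p$ we have $\mathbb P(F_k>u)\le Ce^{-u/3}$, so $\mathbb EF_k^*\le C\epsilon^c$. At most $3m_n+3J_n$ times up to $n$ are not records. Another application of the ergodic theorem finishes the proof. ∎

*Proof of Thm. 4.1.* Let $\mathcal E_k$ be the event that $k$ and $k+1$ are good. On this event, $|\Gamma_k|\le2\ell$. For $k\ge p$, we have $\mathbb E\Gamma_k\le-\log a_G+2\delta$ and $\mathbb E\Gamma_k^2\le C\ell^2$. By Cauchy–Schwarz,

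$$\mathbb E[\Gamma_k\mathbf 1_{\mathcal E_k}]\le-\log a_G+C\ell\sqrt\delta .$$

The value of $|Y|$ decreases from each record to the next. Thus, at records $s$, Lemmas 4.3 and 4.4 give

$$\begin{aligned}\log|Y_s/Y_0|&\le\sum_{k<s}\Gamma_k\mathbf 1_{\mathcal E_k}+2\ell\,\#\{k<s:k\text{ is not a record}\}\\&\le-(\log a_G-C\epsilon^c)s+o(s).\end{aligned}$$

For a general time $n$, let $s\le n$ be the last record. Lemma 4.4 gives $n-s\le C\epsilon^cn+o(n)$. The safeguard in the fast step and Lemma 3.1(b) give

$$\log|D_n|\le\log|Y_s|+\sum_{k=s}^n\zeta_k+o(n)\le\log|Y_s|+\beta(n-s)+o(n).$$

Since $\beta\le3$ and $\log a_G\le2\ell$, we obtain $\limsup_nn^{-1}\log|D_n|\le-\log a_G+C\epsilon^c$ almost surely. ∎

## 5. Impossibility results

**Theorem 5.1.** *In the setting of Thm. 1.1, suppose that $\chi<\infty$. Then every controller satisfies*

$$\liminf_n\frac1n\log|D_n|\ge-(\chi_0+\log\chi_0+3)\quad\text{a.s.}$$

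**Theorem 5.2.** *For stationary ergodic Gaussian noise with $\mathbb EZ_0^2=1$ and $0<\epsilon\le1/64$, every controller satisfies*

$$\liminf_n\frac1n\log|D_n|\ge-\log a_G-CL\epsilon^{1/6}\quad\text{a.s.}$$

Thm. 5.1 completes Thm. 1.1, and Thms. 4.1 and 5.2 prove Thm. 1.2 for small positive $\epsilon$. The other cases of Thm. 1.2 follow from Thm. 1.1, because Gaussian noise has $h=\frac12\log(2\pi e\epsilon^2)$. Indeed, $\epsilon=0$ gives $h=-\infty$. If $\epsilon$ exceeds a positive absolute constant, then $0\le\log a_-\le\log a_+\le C$ and $|\log a_G|\le C$.

In both proofs we take the controller to be deterministic and $\theta$ to be uniform on $[j,j+1)$ for some $j\in\mathbb Z$. The conclusions then hold for almost every initial state, and hence for every initial density.

### 5.1. Proof for general noise

Put $u=1/(1+\beta)$. The function $\frac u4e^{-u|\log|z||}$ is a probability density with respect to $\lambda$. Nonnegativity of relative entropy gives $\chi\ge\log(u/4)-1$, so $\chi_0\ge\log10>2$. Set $t=1/\chi_0<\frac12$.

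We construct a test density for the observations, using auxiliary integers $l_k$ that represent the scale of $D_k$. Let $\sigma_0(l)=2^{-|l|}/3$. For $k\ge1$, a history $(y_j,l_j)_{j<k}$ determines the queries $s_0,\dots,s_k$. Let $m=\min_{j<k}l_j$, first attained at index $i$, and define

$$\sigma_k(l)=\frac1{10}\mathbf 1\big\{\big|l-\log|s_k-s_i|\big|\le2\big\}+\frac t4e^{-t(m+1-l)}\mathbf 1\{l\le m+1\}.$$

Each of the two terms sums to at most $\frac12$ over $l\in\mathbb Z$. Integrating and summing in reverse time order, we see that

$$Q_n(y_0,\dots,y_{n-1})=\sum_{l_0,\dots,l_{n-1}}\ \prod_{k<n}\sigma_k(l_k)\,\frac u4e^{-u|\log|y_k|-l_k|}$$

satisfies $\int Q_n\,d\lambda^n\le1$. Below, $Q_n$ and $g_n$ are evaluated at the actual observations and noise.

By Lemma 2.1, integrating first over $\theta$, we have for each $\eta>0$

$$\mathbb P\Big(|D_n|\le n^{-2}e^{-(\chi+\eta)n}Q_n,\ \ g_n\le e^{(\chi+\eta)n}\Big)\le2n^{-2}.$$

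The Borel–Cantelli lemma and (2.3) imply that, almost surely,

$$\log|D_n|\ge\log Q_n-\chi n-o(n). \tag{5.1}$$

To bound $Q_n$ from below, keep only the term with $l_k=K_k:=\lfloor\log|D_k|\rfloor$. Write $M_k=\min_{j\le k}K_j$.

If $K_k\ge M_{k-1}+2$, then $|D_i|\le|D_k|/e$. In that case $|S_k-S_i|/|D_k|\in[1-1/e,1+1/e]$, so the first term of $\sigma_k(K_k)$ equals $1/10$. Otherwise $0\le M_{k-1}+1-K_k\le1+M_{k-1}-M_k$, and we use the second term. In both cases,

$$\sigma_k(K_k)\ge\frac t{10}e^{-t(M_{k-1}-M_k)}.$$

Also $\big|\log|Y_k|-K_k\big|\le1+\zeta_k$. The ergodic theorem now gives

$$\log Q_n\ge tM_{n-1}-n\log\frac{40e(1+\beta)}t-o(n).$$

Substituting in (5.1), we obtain $K_n\ge tM_{n-1}-n(\chi_0+\log\chi_0)-o(n)$. Apply this at every time $1\le k\le n$, and use $M_{k-1}\ge M_n$. The result is

$$(1-t)M_n\ge-n(\chi_0+\log\chi_0)-o(n).$$

Since $\chi_0>2$, we have $(\chi_0+\log\chi_0)/(1-t)\le\chi_0+\log\chi_0+3$. As $\log|D_n|\ge M_n$, Thm. 5.1 follows. ∎

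### 5.2. Side information for Gaussian noise

For the rest of the paper we predict from the entire past. Redefine

$$\hat z_n(x)=\bar c_n-\sum_{j=1}^nc_{n,j}z_{n-j}(x),\qquad w_n(x)=\frac{z_n(x)-\hat z_n(x)}{\epsilon_n},\qquad W_n=w_n(\theta).$$

The $W_n$ are i.i.d. standard normal, and $W_n$ is independent of $(\theta,Z_0,\dots,Z_{n-1})$.

Let $I_{-1}$ be the unit interval carrying $\theta$. By Lemma 2.1, the conditional density of $\theta$ given $Y_0,\dots,Y_{n-1}$ is proportional on $I_{-1}$ to

$$\pi_n(x)=\prod_{k<n}\frac{\varphi(w_k(x))}{|x-S_k|}.$$

Put

$$A_n(x)=\sum_{j=1}^nL^j|z'_{n-j}(x)|,\qquad B_n(x)=|(\log\pi_n)'(x)|,\qquad\eta=\epsilon^{1/3}\le\tfrac14.$$

Lemma 2.2(b) gives $|\hat z_n'|\le A_n$.

**Definition 5.1.** Let $I_n$ be the largest half-open dyadic interval $I$ with $\theta\in I\subseteq I_{n-1}$ and

$$|I|\,\sup_{x\in I}\max\Big(\frac1{|x-S_n|},\ \frac{A_n(x)}\epsilon,\ B_n(x)\Big)\le\eta. \tag{5.2}$$

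Let $\mathcal G_n=\sigma(Y_0,\dots,Y_{n-1},I_0,\dots,I_n)$.

The interval exists because the three functions are continuous near $\theta$. With the observations held fixed, every point of $I_n$ produces the same intervals $I_0,\dots,I_n$. Therefore, given $\mathcal G_n$, the density of $\theta$ is proportional to $\pi_n\mathbf 1_{I_n}$.

Let $d_n=\operatorname{dist}(S_n,I_n)$, and let $m_n$ be the value of $\hat z_n$ at the midpoint of $I_n$. By (5.2),

$$d_n\le|x-S_n|\le(1+\eta)d_n,\qquad|\hat z_n(x)-m_n|\le\eta\epsilon\qquad(x\in I_n). \tag{5.3}$$

We measure progress by $\rho_n=\min(d_n,|I_n|/\eta^2)$, which is at most $|D_n|$. Set

$$G_n=\frac{d_{n+1}}{\epsilon\rho_n},\qquad T_n=(1+|Z_n|)(1+|W_n|).$$

The variables $d_n,m_n,\rho_n$ are $\mathcal G_n$-measurable, and $G_n$ is $\mathcal G_{n+1}$-measurable. We need two lemmas, which are proved in Section 6.

**Lemma 5.3.** $\ \rho_{n+1}\ge\epsilon\rho_n\min\big(G_n,\ (4\eta LT_n)^{-1}\big)$.

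**Lemma 5.4.** *Let $\Phi(v)=\mathbb P(|N|\le v)$. For every $t>0$,*

$$\mathbb P(G_n\le t\mid\mathcal G_n)\le e^{3\eta}\big(\Phi(|m_n|t)+3\eta t\big).$$

### 5.3. Proof for Gaussian noise

Let $\Lambda=\eta^{-1/2}$ and $H_n=\log^+(\Lambda/G_n)$. By Lemma 5.3 and the inequality $\log^+x\le x$,

$$\log\frac{\rho_{n+1}}{\rho_n}\ge\log(\epsilon\Lambda)-H_n-4\eta L\Lambda T_n. \tag{5.4}$$

Define

$$V(m)=\int_0^{\Lambda|m|}\Phi(v)\frac{dv}v=\mathbb E\log^+\frac{\Lambda|m|}{|N|}.$$

Since $\Phi(v)\le v$, the function $V$ is $\Lambda$-Lipschitz. Integrating Lemma 5.4 against $dt/t$ over $(0,\Lambda)$ gives

$$\mathbb E[H_n\mid\mathcal G_n]\le e^{3\eta}\big(V(m_n)+3\eta\Lambda\big). \tag{5.5}$$

By (5.3), $|m_n-Z_n|\le\epsilon_n(1+|W_n|)$. In particular $\mathbb E|m_n|\le3$, so Lemma 5.4 gives $\mathbb P(H_n>s)\le C\Lambda e^{-s}$. Thus $\sup_n\mathbb EH_n^2<\infty$. The strong law for martingale differences yields

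$$\sum_{k<n}\big(H_k-\mathbb E[H_k\mid\mathcal G_k]\big)=o(n)\quad\text{a.s.}$$

The ergodic theorem, the convergence $\epsilon_n\to\epsilon$, and Cauchy–Schwarz give

$$\limsup_n\frac1n\sum_{k<n}V(m_k)\le\mathbb EV(Z_0)+2\Lambda\epsilon,\qquad\limsup_n\frac1n\sum_{k<n}T_k\le4 .$$

Lemma 2.2(a) implies $\mathbb E\log^+(v/|Z_0|)\le2v$ for $v>0$. Taking $N$ independent of $Z_0$, we get

$$\mathbb EV(Z_0)=\mathbb E\log\frac{\Lambda|Z_0|}{|N|}+\mathbb E\log^+\frac{|N|}{\Lambda|Z_0|}\le\log(\epsilon\Lambda a_G)+\frac2\Lambda .$$

Now sum (5.4) and use (5.5). Almost surely,

$$\liminf_n\frac{\log\rho_n}n\ge\log(\epsilon\Lambda)-e^{3\eta}\Big[\log(\epsilon\Lambda a_G)+\frac2\Lambda+2\Lambda\epsilon+3\eta\Lambda\Big]-16\eta L\Lambda .$$

The bracket is $O(L)$, and $\eta\Lambda=1/\Lambda=\epsilon^{1/6}$. So the right side is at least $-\log a_G-CL\epsilon^{1/6}$. Since $|D_n|\ge\rho_n$, this proves Thm. 5.2. ∎

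## 6. Bounding one step of progress

### 6.1. Proof of Lemma 5.3

We have $|I_n|\ge\eta^2\rho_n$ and $\epsilon\le\eta$. By (5.2) and (5.3), the following bounds hold throughout $I_n$:

$$\max\Big(\frac1{|x-S_n|},\frac{A_n}\epsilon,B_n\Big)\le\frac1{\epsilon\rho_n},\qquad|z_n'|=\frac{|z_n|}{|x-S_n|}\le\frac{2|Z_n|}{\rho_n}.$$

Consequently,

$$|w_n'|\le\frac{A_n+|z_n'|}\epsilon\le\frac{2(1+|Z_n|)}{\epsilon\rho_n}. \tag{6.1}$$

Let $I$ be any dyadic interval containing $\theta$ with

$$|I|\le\frac\eta2\min\Big(|D_{n+1}|,\frac{\epsilon\rho_n}{LT_n}\Big).$$

Then $|I|\le|I_n|$, so $I\subseteq I_n$. By (6.1), $|w_n|\le1+|W_n|$ on $I$. Therefore, on $I$,

$$\frac{A_{n+1}}\epsilon=\frac{L(A_n+|z_n'|)}\epsilon\le\frac{2LT_n}{\epsilon\rho_n},$$

$$B_{n+1}\le B_n+\frac1{|x-S_n|}+|w_nw_n'|\le\frac{4T_n}{\epsilon\rho_n}\le\frac{2LT_n}{\epsilon\rho_n}.$$

Also $|x-S_{n+1}|\ge|D_{n+1}|/2$ on $I$. Thus $I$ satisfies (5.2) at time $n+1$, and maximality gives

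$$|I_{n+1}|\ge\frac\eta4\min\Big(|D_{n+1}|,\frac{\epsilon\rho_n}{LT_n}\Big).$$

Divide by $\eta^2$ and use $|D_{n+1}|/(4\eta)\ge d_{n+1}$. ∎

### 6.2. Proof of Lemma 5.4

Condition on $\mathcal G_n$. Write $J=I_n-S_n$, $m=m_n$, and $\tau=(1+\eta)^{3/2}\epsilon_nd_n$. Let $\varphi_\tau$ be the $\mathcal N(0,\tau^2)$ density.

By (5.2), the density of $D_n$ on $J$ is at most $e^\eta/|J|$. Given also $D_n=x$, the observation $Y_n$ is normal with mean $x\hat z_n(S_n+x)$ and standard deviation $\epsilon_n|x|$.

For $|v|\le\eta$, we have $(u-v)^2\ge u^2/(1+\eta)-\eta$, so

$$\varphi(u-v)\le e^{\eta/2}\varphi\big(u/\sqrt{1+\eta}\big).$$

Apply this with $u=(y-mx)/(\epsilon_nx)$ and $v=(\hat z_n(S_n+x)-m)/\epsilon_n$. By (5.3), the joint density of $(D_n,Y_n)$ is at most

$$\frac{e^{3\eta}}{|J|}\,\varphi_\tau(y-mx)\,\mathbf 1_J(x).$$

Now $D_{n+1}=D_n-s(Y_n)$ for some measurable function $s$. Fix $r>0$, and integrate $\varphi_\tau(y-mx)$ over those $x\in J$ with $|x-s(y)|\le r$. There are two ranges of $y$.

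- For $y\in mJ$, the integral is at most $\Phi(|m|r/\tau)/|m|$, since a centered interval has the largest Gaussian mass for its length. This range has length $|m||J|$, and it is null if $m=0$.
- For $y\notin mJ$, the integral is at most $2r\varphi_\tau(\operatorname{dist}(y,mJ))$. Over this range, the bound integrates to $2r$.

Hence

$$\mathbb P(|D_{n+1}|\le r\mid\mathcal G_n)\le e^{3\eta}\Big(\Phi\Big(\frac{|m|r}\tau\Big)+\frac{2r}{|J|}\Big).$$

By (5.3) at time $n+1$, the event $G_n\le t$ implies $|D_{n+1}|\le r$ with $r=(1+\eta)t\epsilon\rho_n$. For this choice, $r/\tau\le t$ and $2r/|J|\le2(1+\eta)t\epsilon/\eta^2\le3\eta t$. ∎

## 7. Conclusion

Stationary ergodic multiplicative noise with a logarithmic moment limits the stabilizable growth of (1.1) exactly when its entropy rate is finite. For Gaussian noise with $\mathbb EZ_0^2=1$ and $\epsilon>0$, Thm. 1.2 can be written as

$$\log a_\pm=\chi+\tfrac12\log(2\pi e)-\mathbb E\log|N|+O(\epsilon^c).$$

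The leading coefficient of $\chi$ in the general converse is therefore optimal.

The critical growth factor for keeping the state tight lies between $a_-$ and $a_+$, so our bounds apply to it as well. We have not shown that $a_-=a_+$ for a general fixed noise law. Our converses also rule out bounded second moments, but our schemes guarantee only almost sure convergence. Finding the second-moment threshold for noise with memory is a natural next problem.
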